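# Gradient-Based Unlearning Leaves Training Examples Recoverable from ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based unlearning is a common way to remove an example from a neural network without retraining it. It has remained open whether this removes the example from the weights or only hides it from the outputs. Existing negative results treat linear models, or give the attacker the weights from before the deletion. We answer the question for ReLU networks on nearly orthogonal inputs. We show that gradient descent on a two-layer network leaves an imprint of every training example, and that later gradient steps cannot remove it while the preactivations stay bounded. We then give an algorithm that, for any fixed accuracy and polynomial width, runs in polynomial time and outputs a list containing an approximation of every imprinted example. It sees only the released first layer, and needs no initialization, earlier checkpoint or retained data. Its guarantee holds for any architecture above the first layer and any unlearning loss. We also prove that the width must grow at least linearly with the input dimension for any attack to succeed.

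## 1 Introduction

Machine unlearning asks for a trained model to be updated as if some of its data had never been used (Cao and Yang, 2015; Bourtoule et al., 2021). Retraining is expensive, so practical methods continue to train the model with a different objective. Examples include fine-tuning on the retained data, gradient ascent, relabeling, distillation and preference losses (Golatkar et al., 2020; Graves et al., 2021; Kurmanji et al., 2023; Zhang et al., 2024). These methods change the predictions on the deleted examples. Experiments suggest, however, that the information often survives in the weights (Hayes et al., 2024; Deeb and Roger, 2024; Siddiqui et al., 2025).

Theory has not determined whether this failure is inherent. An unlearned model can differ from a retrained one without revealing anything useful, and a better loss might succeed where current ones fail. A negative answer has to cover all losses at once and has to extract the deleted example. Extraction is difficult even without unlearning. For ReLU networks at a stationary point of margin maximization, Smorodinsky et al. (2024) prove membership inference on nearly orthogonal inputs, but reconstruction only in dimension one.

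We study two questions: (i) can gradient steps undo what training wrote into a ReLU layer, and (ii) if they cannot, can an efficient attacker read it from the released weights alone? We allow the unlearner to choose a separate coefficient for every neuron and example at every step. Our contributions are as follows.

- **Training leaves a permanent imprint.** A neuron that is switched off on an example stops just below zero, and receives no further gradient from that example. For two-layer networks with both layers trained, we prove that this happens to a constant fraction of the neurons, for every training example and every labeling.
- **An imprint can be decoded in polynomial time.** This holds for any architecture above the first layer. The proof needs no description of the training trajectory. It uses the fact that backpropagation never reads the sufficiently negative initial preactivations. To our knowledge, this is the first guarantee for reconstructing deleted examples from a single unlearned neural network.
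- **The leakage is absent after retraining, and it requires width.** For random inputs in dimension $d$, no polynomial-size list computed from a retrained layer, or from a layer of width $o(d)$, correlates with the deleted example.

## 2 Related Work

**Theory of Unlearning.** Certified methods are known for convex models (Guo et al., 2020; Sekhari et al., 2021) and for neural networks (Koloskova et al., 2025). They add noise to the parameters or to the objective. For noiseless methods, Mavrothalassitis et al. (2025) show that ascent can fail in logistic regression, and Yu et al. (2025) show in linear regression that the result of local unlearning depends on the order of training. These results compare a model with the retrained one and do not recover data. Bertran et al. (2024) reconstruct deleted examples from simple models by comparing the parameters before and after deletion.

**Data Reconstruction.** Haim et al. (2022) reconstruct examples empirically from the stationarity conditions of margin maximization. Refael et al. (2025) show that these conditions alone do not determine the data. Guarantees are known for a single gradient (Wang et al., 2023), for infinite width with known initialization (Loo et al., 2024), and for models that are linear in their parameters (Iurada et al., 2025; Tansley et al., 2026). A recent preprint (arXiv:2612.09583) studies identifiability at stationary points of feature-learning networks with weight decay. We assume neither stationarity nor linearization.

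**Feature Learning on Nearly Orthogonal Data.** We expand the weights in the training inputs, as in Cao et al. (2022) and Kou et al. (2023). Yuan et al. (2025) carry this expansion through two consecutive training stages, which we also do. Boursier et al. (2022) use the fact that, on exactly orthogonal inputs, an inactive neuron stays inactive.

**Finding Non-Gaussian Directions.** Fisher information is a classical index for projection pursuit (Huber, 1985). Our task is close to list-decodable subspace recovery, where algorithms rely on certifiable anti-concentration of the inliers (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021). Bakshi et al. (2024) obtain such certificates beyond the Gaussian case by separating sparse from spread-out directions. In our setting the unlearner controls about half of the coordinates of every sample, so these distributional assumptions are unavailable. Our rounding step uses reweighting (Barak et al., 2015), random contractions (Ma et al., 2016) and spectral truncation (Schramm and Steurer, 2017).

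## 3 Problem Setting

**Notations.** We write $\sigma(z)=\max\{z,0\}$ and $\operatorname{Avg}_r=\frac1m\sum_{r=1}^m$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants $C,C_1,\dots$ may depend on the parameters $\varepsilon,p,B$ introduced below, and on nothing else.

Let $x_1,\dots,x_n\in\mathbb R^d$ be fixed unit vectors. They are all the inputs used at any stage, including training, unlearning and later fine-tuning. Put
$$\lambda=\max_i\sum_{j\ne i}|\langle x_i,x_j\rangle|.$$
The first layer is $x\mapsto\sigma(Wx)$, where $W$ has rows $w_1,\dots,w_m$. The entries of $W^{(0)}$ are independent $N(0,1)$ variables. Any other known variance reduces to this case by rescaling.

**Definition 3.1 (Gradient-based run).** Let $\omega$ be a random element independent of $W^{(0)}$. A gradient-based run is a sequence
$$w_r^{(t+1)}=w_r^{(t)}+\sum_{i=1}^n c_{r,i}^{(t)}\,\mathbf 1\{\langle w_r^{(t)},x_i\rangle>0\}\,x_i,\qquad 0\le t<T,\tag{1}$$
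in which $c^{(t)}\in\mathbb R^{m\times n}$ is any measurable function of $\omega$ and the activations $(\sigma(W^{(s)}x_i))_{s\le t,\,i\le n}$. The run is *$R$-bounded* if $|\langle w_r^{(t)}-w_r^{(0)},x_i\rangle|\le R$ for all $r,i,t$.

By the chain rule, (1) covers gradient descent and SGD with any loss on the network's outputs or hidden activations, and with any trainable architecture above the first layer. The element $\omega$ holds the minibatches and the initialization of the other parameters. The loss, the labels and the step size may change at any time. The matrix $W$ may also be a fixed subset of the first-layer neurons, such as the subset inherited by a downstream model.

**Definition 3.2 (Imprint and tails).** Given $p,\theta,h>0$, the input $x_i$ is *imprinted at time $t$* if at least $pm$ neurons satisfy
$$-\theta\le\langle w_r^{(t)},x_i\rangle\le-2h.$$
It is *$B$-subgaussian* if $\operatorname{Avg}_r\exp(\langle w_r^{(T)},x_i\rangle^2/B^2)\le2$.

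Our main example of a training stage is the two-layer network
$$f(x)=\operatorname{Avg}_r\,a_r\sigma(\langle w_r,x\rangle),$$
with $a_r^{(0)}=1$ for half of the neurons and $a_r^{(0)}=-1$ for the rest. The training set is $(x_i,y_i)_{i\le N}$, where $N\le n$ and the labels $y_i\in\{\pm1\}$ are arbitrary. Put $e_i^{(t)}=1/(1+\exp(y_if^{(t)}(x_i)))$. Gradient descent on the average logistic loss, with learning rates $\eta Nm$ and $\eta'm$ for the two layers, has
$$c_{r,i}^{(t)}=\eta\,a_r^{(t)}e_i^{(t)}y_i\quad(i\le N),\qquad a_r^{(t+1)}=a_r^{(t)}+\frac{\eta'}N\sum_{i\le N}e_i^{(t)}y_i\,\sigma(\langle w_r^{(t)},x_i\rangle).\tag{2}$$
We allow any $0\le\eta'\le\eta$.

The attacker receives only the rows $w_r=w_r^{(T)}$. The attack uses constants $K,\Omega,\gamma$, a repetition count $J$, and a univariate polynomial $g$ of degree at most $k$. All of them are fixed in Appendix C.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^d$ of degree at most $2k$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}q^2\ge0$ and $\tilde{\mathbb E}[(\|v\|^2-1)q]=0$ whenever the degrees permit. For a point $a$ in the unit ball, write $u=v-a$. For a finite set $\mathcal Q$ of matrices, the semidefinite program $\mathsf P(a,\mathcal Q)$ asks for a pseudo-expectation satisfying
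$$\tilde{\mathbb E}\big[\langle u,v\rangle\operatorname{Avg}_r g'(\langle w_r,v\rangle)\big]\ge6K,\tag{3}$$
$$\tilde{\mathbb E}\operatorname{Avg}_r g(\langle w_r,v\rangle)^2\le4,\qquad \tilde{\mathbb E}\operatorname{Avg}_r g'(\langle w_r,v\rangle)^2\le4\Omega^2,\tag{4}$$
$$\tilde{\mathbb E}\big[(\gamma-u^\top Qu)\,uu^\top\big]\succeq0\quad\text{for all }Q\in\mathcal Q.\tag{5}$$

**Algorithm 1 (Reconstruction).** Starting from $a=0$, apply Expand recursively to depth $\lceil4/\gamma\rceil$. Output every point generated.

*Expand$(a)$:*

1. Set $\mathcal Q=\emptyset$.
2. Repeat $\lfloor16d/\gamma\rfloor+1$ times. If $\mathsf P(a,\mathcal Q)$ is infeasible, leave the loop. Otherwise take a solution $\tilde{\mathbb E}$ and add $J$ independent outputs of Round$(\tilde{\mathbb E},a)$ to $\mathcal Q$.
3. For every $Q\in\mathcal Q$ and every $b$ in an orthonormal eigenbasis of $Q$, return the projections of $a\pm\frac{\sqrt\gamma}2b$ onto the unit ball.

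*Round$(\tilde{\mathbb E},a)$:*

1. Draw $l$ uniformly from $\{1,\dots,d\}$. Let $P$ project onto the bottom $l$ eigenvectors of $\tilde{\mathbb E}uu^\top$.
2. Draw a standard Gaussian $d\times d$ matrix $\Gamma$. Let $b$ be a top unit eigenvector of $\tilde{\mathbb E}[(u^\top\Gamma u)\,Puu^\top P]$.
3. Return $Q=\tilde{\mathbb E}[\langle b,u\rangle^2uu^\top]/\tilde{\mathbb E}\langle b,u\rangle^2$, or $Q=0$ if the denominator vanishes.

As is customary for sum-of-squares algorithms, we treat semidefinite programs and eigendecompositions as solved exactly.

## 4 Main Results

Fix an accuracy $\varepsilon\in(0,1)$, a fraction $p\in(0,1)$ and a tail parameter $B\ge1$. We work under the following condition.

**Condition 4.1.** For an absolute constant $c_0>0$ and a sufficiently large $C=C(\varepsilon,p,B)$:

1. The imprint width is $\theta=c_0p\varepsilon^2$.
2. The inputs are nearly orthogonal: $2\lambda R\le h\le\theta/2$, where $1\le R\le d$.
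3. The dimension and width satisfy $d\ge C$ and $m\ge d^C$.

Independent uniform inputs have $\lambda=O(n\sqrt{\log d/d})$ with high probability. For fixed $h$, the second item then asks for $d=\tilde\Omega(n^2R^2)$, which is the usual dimension requirement in feature learning theory. There is no condition on the number of steps $T$ or on the number of deleted examples.

**Theorem 4.2 (Any architecture).** *Under Condition 4.1, consider any gradient-based run. With probability at least $1-1/d$, the following holds. If the run is $R$-bounded, then for every $B$-subgaussian input $x_i$ that is imprinted at some time $t\le T$, the output of Algorithm 1 contains a point $\hat x$ with*
$$\|\hat x-x_i\|\le\varepsilon.$$
*The output has at most $d^C$ points. The algorithm uses at most $md^C$ arithmetic operations, and at most $d^C$ eigendecompositions and semidefinite programs of size at most $d^C$.*

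The imprint is required at only one time, for example before unlearning begins. The subgaussian condition is one that successful unlearning should satisfy. A unit vector orthogonal to all the inputs has standard Gaussian preactivations, and $\mathbb E\exp(z^2/4)=\sqrt2$ for $z\sim N(0,1)$.

The next theorem shows that ordinary training creates the imprint.

**Theorem 4.3 (Two-layer networks).** *Suppose that Condition 4.1 holds with $p=10^{-4}$ and $h=10^{-10}\eta^2$, where $0<\eta\le\theta/2$, and that $m\ge d^C/\eta^2$. Consider any gradient-based run whose first $T_0=\lceil1/(100\eta)\rceil$ steps are given by (2). With probability at least $1-2/d$, if the run is $R$-bounded, then:*

1. *Every training input is imprinted at time $T_0$.*
2. *The output of Algorithm 1 contains a point within $\varepsilon$ of every $B$-subgaussian training input, whether it was retained or deleted.*

The remaining hypotheses hold automatically for standard methods run for a bounded time. Suppose the output layer is fixed, and training is followed by logistic ascent, relabeling or fine-tuning with the same per-example step size. Then $|c_{r,i}^{(t)}|\le\eta$, so the run is $R$-bounded with $R=\max\{1,1.5\eta T\}$. Moreover,
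$$\exp\big((|z|+R)^2/(4R)^2\big)\le\exp\big((z^2+1)/8\big).$$
For $z\sim N(0,1)$, the right side has mean below $1.4$ and finite variance. By Chebyshev's inequality, all inputs are $4R$-subgaussian with probability $1-O(n/m)$. For any constant $\eta T$, every deleted example is therefore recovered in polynomial time.

The last result shows that a polynomial-size list is a real disclosure, and that a large width is needed for it.

**Proposition 4.4.** *Let the inputs be independent and uniform on the sphere, and let $d$ be sufficiently large. Fix $i$. Consider any attack, efficient or not, that maps $W^{(T)}$ to $L$ unit vectors. Each statement below holds with probability at least $1-1/d$, with absolute implied constants.*

1. *If the network is trained without $x_i$, every output $\hat x$ satisfies $|\langle\hat x,x_i\rangle|=O(\sqrt{\log(Ld)/d})$.*
2. *Suppose that $m,n\le d/4$ and that the rule for $c^{(t)}$ depends on the inputs only through the activations, as in backpropagation. If $x_i$ is $B$-subgaussian, every output satisfies*
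$$|\langle\hat x,x_i\rangle|=O\big(B\sqrt{m/d}+\sqrt{\log(Ld)/d}\big).$$

## 5 Discussion

We have shown that, on nearly orthogonal inputs, no choice of loss lets bounded gradient steps erase an imprinted example from a wide ReLU layer. The obstruction is the indicator in (1). Without it, a single step could cancel the accumulated coefficient of the deleted input. With it, the neurons that hold the imprint cannot be reached through that input.

The results have several limitations. The exponent $C$ is very large, so the algorithm is not a practical attack. It returns a list and does not say which entries were deleted. For deep networks we prove that an imprint is permanent and decodable, but we prove that training creates one only for two-layer networks. The model also excludes trained first-layer biases, momentum, coordinatewise preconditioning, parameter noise, and steps on auxiliary inputs strongly correlated with the deleted one. In particular, our theorems do not conflict with certified methods that add noise. It remains open to close the gap between widths $d$ and $d^C$, and to treat strongly correlated data.

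## Appendix A. Proof Sketch

The other inputs can move a preactivation on $x_i$ by at most $h$. An imprint therefore survives to the end of the run, as a mass $p$ of neurons in a short interval (Appendix B). Such a spike makes the Fisher information of the neurons along $x_i$ large: some polynomial $g$ has a small mean square and a large mean derivative (Appendix C). Appendix D shows that gradient descent creates the spike.

The main difficulty is that the unlearner can reshape the neurons in other directions. It cannot, however, react to an initial preactivation below $-1$, because that value never appears in any activation. We can therefore integrate by parts in these variables while holding all weight updates fixed. The resulting inequality is of Cramér–Rao type. It shows that in any solution of (3) and (4), the residual $u=v-a$ is concentrated on few inputs (Appendix E).

Round finds a matrix aligned with one of these inputs, and adding it to (5) excludes the current solution. This can happen only $O(d)$ times. Once the program is infeasible, one of the added constraints must be violated by $x_i$, and that constraint gives a step toward $x_i$ (Appendix F).

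## Appendix B. Decomposition of the Weights

Condition 4.1 gives $\lambda\le1/2$ and $h\le0.1$. By Gershgorin's theorem, the Gram matrix of the inputs has its spectrum in $[1/2,3/2]$, and in particular $n\le d$. Put $z_{r,i}=\langle w_r^{(0)},x_i\rangle$. By (1),
$$w_r^{(t)}=w_r^{(0)}+\sum_{i\le n}\rho_{r,i}^{(t)}x_i,\qquad \rho_{r,i}^{(t+1)}=\rho_{r,i}^{(t)}+c_{r,i}^{(t)}\mathbf 1\{\langle w_r^{(t)},x_i\rangle>0\},$$
with $\rho_{r,i}^{(0)}=0$. Define $s_{r,i}^{(t)}=z_{r,i}+\rho_{r,i}^{(t)}$.

**Lemma B.1.** *In an $R$-bounded run, the following hold for all $r,i,t$.*

1. $|\langle w_r^{(t)},x_i\rangle-s_{r,i}^{(t)}|\le h$.
2. *If $s_{r,i}^{(t)}\le-h$, then from time $t$ on, neuron $r$ is inactive on $x_i$ and $s_{r,i}$ is constant.*
3. *If $x_i$ is imprinted at some time, then at least $pm$ neurons have $\langle w_r^{(T)},x_i\rangle\in[-2\theta,0]$.*

*Proof.* Apply $R$-boundedness at an index that maximizes $|\rho_{r,i}^{(t)}|$. This gives $(1-\lambda)\max_i|\rho_{r,i}^{(t)}|\le R$. Hence
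$$\Big|\sum_{j\ne i}\rho_{r,j}^{(t)}\langle x_j,x_i\rangle\Big|\le2\lambda R\le h,$$
which is the first claim. If $s_{r,i}^{(t)}\le-h$, the preactivation is nonpositive, so $\rho_{r,i}$ does not change. Induction gives the second claim. A neuron counted in Definition 3.2 has $s_{r,i}^{(t)}\in[-\theta-h,-h]$. Its final preactivation therefore lies in $[-\theta-2h,0]\subseteq[-2\theta,0]$. ∎

## Appendix C. Preliminary Lemmas

Extend the inputs by an orthonormal basis $x_{n+1},\dots,x_d$ of their orthogonal complement, and define $z_{r,j}=\langle w_r^{(0)},x_j\rangle$ for all $j\le d$. Let $x_1^*,\dots,x_d^*$ be the dual basis, so that $\langle x_j^*,x_l\rangle=\mathbf 1\{j=l\}$. Then
$$\sum_jx_jx_j^\top\preceq2I,\qquad\sum_jx_j^*x_j^{*\top}\preceq2I,\qquad\langle u,v\rangle=\sum_j\langle x_j,u\rangle\langle x_j^*,v\rangle.\tag{6}$$

Fix a smooth function $\chi\ge0$ that vanishes on $[-1,\infty)$, is constant on $(-\infty,-2]$, and has $\mathbb E\chi(z)=1$ for $z\sim N(0,1)$. Let $\kappa=\max\{\|\chi\|_\infty,\|\chi'\|_\infty\}\ge1$. Set
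$$K=3\kappa,\qquad c_0=\frac1{48K},\qquad\Omega=\frac1{2\theta}=\frac{24K}{p\varepsilon^2},\qquad\beta=\frac1{512\,\Omega^4},\qquad\gamma=\frac12\Big(\frac{\beta^2}{128}\Big)^2.$$
Choose $k\ge3$ such that $\sqrt2\,(2\Omega B)^l/\sqrt{l!}\le p/5$ for $l\in\{k,k+1\}$. Let $g$ be the degree-$k$ Taylor polynomial at zero of
$$\phi(t)=\int_0^{\Omega t}\Big(\frac{\sin s}{s}\Big)^2ds.$$
Finally, let $J=\lceil d^{C_1+1}\rceil$, where $C_1$ is the constant of Lemma F.1.

**Lemma C.1.** *Suppose that real numbers $t_1,\dots,t_m$ satisfy $\operatorname{Avg}_r\exp(t_r^2/B^2)\le2$, and that at least $pm$ of them lie in $[-2\theta,0]$. Then*
$$\operatorname{Avg}_rg'(t_r)\ge\Omega p/2,\qquad\operatorname{Avg}_rg(t_r)^2\le4,\qquad\operatorname{Avg}_rg'(t_r)^2\le4\Omega^2.$$

*Proof.* We have $|\phi|\le\pi/2$ and $0\le\phi'\le\Omega$. On $[-2\theta,0]$ we also have $\phi'\ge\Omega\sin^21\ge0.7\Omega$.

The function $(\sin s/s)^2$ is the characteristic function of the triangular distribution on $[-2,2]$, so its $l$-th derivative is bounded by $2^l$. Taylor's theorem gives
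$$|\phi(t)-g(t)|\le\frac{(2\Omega|t|)^{k+1}}{(k+1)!},\qquad|\phi'(t)-g'(t)|\le\Omega\,\frac{(2\Omega|t|)^k}{k!}.$$
The tail assumption implies $\operatorname{Avg}_rt_r^{2l}\le2\,l!\,B^{2l}$. By the choice of $k$, the two errors have root mean square at most $p/5$ and $\Omega p/5$. The three claims follow from the triangle inequality. ∎

**Lemma C.2.** *Let $\tilde{\mathbb E}$ be a pseudo-expectation, $\|a\|\le1$ and $u=v-a$.*

1. *For vectors $P_1,P_2$ of polynomials of degree at most $k$, $(\tilde{\mathbb E}\langle P_1,P_2\rangle)^2\le\tilde{\mathbb E}\|P_1\|^2\,\tilde{\mathbb E}\|P_2\|^2$.*
2. *If $\deg q\le k$, then $(\tilde{\mathbb E}q^2)^{1/2}\le\|q\|_1$, where $\|q\|_1$ is the sum of the absolute values of the coefficients.*
3. *If $S$ is a sum of squares of degree at most $2k-2$, then $\tilde{\mathbb E}[\|u\|^2S]\le4\,\tilde{\mathbb E}S$.*

*Proof.* The first claim is Cauchy–Schwarz for a positive semidefinite form. For a monomial $M$ of degree $l\le k$, the polynomial $\|v\|^{2l}-M^2$ is a sum of squares, so $\tilde{\mathbb E}M^2\le1$. The triangle inequality gives the second claim. The third follows from $\|u\|^2=2\|v\|^2+2\|a\|^2-\|v+a\|^2$. ∎

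We also use two elementary facts. A positive semidefinite quadratic form evaluated at polynomials is a sum of squares. So is $\|P_1\|^2\|P_2\|^2-\langle P_1,P_2\rangle^2$, by Lagrange's identity.

**Lemma C.3 (Tropp, 2015, Theorem 4.1.1).** *For symmetric $d\times d$ matrices $A_l$ and independent standard Gaussians $\xi_l$,*
$$\mathbb E\Big\|\sum_l\xi_lA_l\Big\|\le\Big(2\log(2d)\,\Big\|\sum_lA_l^2\Big\|\Big)^{1/2}.$$

## Appendix D. The Training Stage

This appendix proves the first claim of Theorem 4.3, with failure probability at most $1/d$. The second claim then follows from Theorem 4.2. Throughout, the run is $R$-bounded, $t\le T_0$, and $i,j\le N$. We have $\eta\le0.01$ and $\eta T_0\in[0.01,0.02]$. Define
$$q_r=\frac1N\sum_j|z_{r,j}|,\qquad\nu_r=\frac1N\sum_j\mathbf 1\{|z_{r,j}|\le h\}.$$

### D.1 Size of the Coefficients

**Lemma D.1.** *If $q_r\le4$, then $|a_r^{(t)}-a_r^{(0)}|\le0.1$. With probability at least $1-1/(2d)$, we also have $e_i^{(t)}\ge1/5$ for all $i$ and $t$.*

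*Proof.* Let $A_r=\max_{t\le T_0}|a_r^{(t)}|$. By (2), $|\rho_{r,j}^{(t)}|\le0.02A_r$. Lemma B.1 then gives
$$|a_r^{(t)}-a_r^{(0)}|\le0.02\,(q_r+0.02A_r+h).$$
Hence $A_r\le1.01+0.03q_r$, and the first claim follows.

By Chebyshev's inequality, with the stated probability $\operatorname{Avg}_rz_{r,i}^2\le1.05^2$ for all $i$. Then $q_r$ and $A_r$ also have root mean square at most $1.05$. By Cauchy–Schwarz,
$$|f^{(t)}(x_i)|\le1.05\,(1.05+0.021+0.1)\le1.3,$$
which implies $e_i^{(t)}\ge1/5$. ∎

### D.2 Comparison with a Decoupled System

Fix a neuron and drop the index $r$. Define
$$Y_j^{(t)}=z_j+\eta y_j\sum_{s<t}e_j^{(s)}a^{(s)}.$$
For a deterministic array $\bar e\in[0,1]^{N\times T_0}$, define a comparison system by $\bar a^{(0)}=a^{(0)}$ and
$$Z_j^{(t)}=z_j+\eta y_j\sum_{s<t}\bar e_j^{(s)}\bar a^{(s)},\qquad\bar a^{(t+1)}=\bar a^{(t)}+\frac{\eta'}N\sum_j\bar e_j^{(t)}y_j\mathbf 1\{z_j>0\}\sigma(Z_j^{(t)}).$$
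This system depends only on $\bar e$ and the initialization of the one neuron.

**Lemma D.2.** *If $q\le4$ and $\max_{j,\,t<T_0}|e_j^{(t)}-\bar e_j^{(t)}|\le h$, then $|Y_j^{(t)}-Z_j^{(t)}|\le h+\nu$ for all $j,t$.*

*Proof.* By Lemma D.1, $a^{(t)}$ has constant sign and $|a^{(t)}|\le1.1$. We first show that, whenever $|z_j|>h$,
$$\big|\sigma(\langle w^{(t)},x_j\rangle)-\mathbf 1\{z_j>0\}\sigma(Y_j^{(t)})\big|\le2h.\tag{7}$$
There are three cases, and each uses Lemma B.1.

- If $z_j<-h$, both terms vanish.
- If $z_j>h$ and $y_ja^{(0)}>0$, the neuron stays active on $x_j$, so $s_j^{(t)}=Y_j^{(t)}$.
- If $z_j>h$ and $y_ja^{(0)}<0$, then $s_j^{(t)}=Y_j^{(t)}$ up to and including the first time that $Y_j^{(t)}\le h$. Both sequences are nonincreasing, so from then on both terms lie in $[0,2h]$.

If $|z_j|\le h$, both terms in (7) lie in $[0,1]$.

Put $D=\max_{j,t}|Y_j^{(t)}-Z_j^{(t)}|$ and $D_a=\max_t|a^{(t)}-\bar a^{(t)}|$. Subtract the two recursions, and use (7) together with $\frac1N\sum_j\sigma(Y_j^{(t)})\le5$. This gives
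$$D\le0.02\,(1.1h+D_a),\qquad D_a\le0.02\,(7h+\nu+D).$$
Hence $D\le h+\nu$. ∎

Call the neuron *good for $(i,\bar e)$* if
$$0<z_i\le10^{-3},\qquad q\le4,\qquad\nu\le\sqrt h,\qquad\min_{t\le T_0}|Z_i^{(t)}|>5\sqrt h.$$

**Lemma D.3.** *For fixed $(i,\bar e)$, each neuron is good with probability at least $2.8\cdot10^{-4}$.*

*Proof.* Given any value $|z_i|\le1$, we have $\mathbb E[z_j^2\mid z_i]\le1$ for all $j$, and so $\mathbb E[q\mid z_i]\le1$. By Markov's inequality, the first two requirements hold together with probability at least $\frac34\mathbb P(0<z_i\le10^{-3})\ge2.9\cdot10^{-4}$. Since $\mathbb E\nu\le h$, the third fails with probability at most $\sqrt h\le10^{-7}$.

For the fourth, fix $(z_j)_{j\ne i}$ and change $z_i$ by $\Delta$ within $(0,\infty)$. The largest resulting change $D_a$ of $\bar a^{(t)}$ satisfies $D_a\le0.02(|\Delta|+0.02D_a)$, so $D_a\le|\Delta|$. Thus $Z_i^{(t)}-z_i$ is a $0.02$-Lipschitz function of $z_i$ on $(0,\infty)$. The set $\{z_i>0:|Z_i^{(t)}|\le5\sqrt h\}$ therefore has length at most $20\sqrt h$.

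The conditional variance of $z_i$ is at least $1/2$, so its conditional density is at most one. Summing over $t$, the fourth requirement removes probability at most $20(T_0+1)\sqrt h\le6\cdot10^{-6}$. ∎

### D.3 Formation of the Imprint

*Proof of the first claim of Theorem 4.3.* Take a grid of mesh $h$ in $[0,1]^{N\times T_0}$. The logarithm of its size is $O(d/\eta^2)$. For fixed $(i,\bar e)$, different neurons are good independently. Apply Hoeffding's inequality and a union bound, using $m\ge d^C/\eta^2$. With probability at least $1-1/(2d)$, for every $i$ and every grid point $\bar e$, at least $10^{-4}m$ of the $m/2$ neurons with $a_r^{(0)}=-y_i$ are good.

Choose a grid point within $h$ of the realized array $e$, and consider one of these neurons. By Lemma D.2,
$$|Y_i^{(t)}|>5\sqrt h-h-\sqrt h\ge3h\qquad\text{for all }t\le T_0.$$
By Lemma D.1, $Y_i^{(t)}$ decreases at each step by an amount in $[0.18\eta,1.1\eta]$. It starts in $(0,10^{-3}]$, and $0.18\eta T_0>10^{-3}$. It therefore first becomes negative at some time $t_1\le T_0$.

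Before $t_1$ the neuron is active on $x_i$, so
$$s_i^{(t_1)}=Y_i^{(t_1)}\in[-1.1\eta,-3h).$$
By Lemma B.1 this value never changes. The preactivation at time $T_0$ lies in $[-1.1\eta-h,-2h]\subseteq[-\theta,-2h]$. ∎

## Appendix E. The Released Network

We return to an arbitrary gradient-based run. For $j\le d$, define
$$\pi_{r,j}=\chi(z_{r,j})\langle x_j^*,w_r^{(0)}\rangle-\chi'(z_{r,j}),$$
$$\Psi_j(v)=\operatorname{Avg}_r\Big[\chi(z_{r,j})\langle x_j^*,v\rangle\,g'(\langle w_r,v\rangle)-\pi_{r,j}\,g(\langle w_r,v\rangle)\Big].$$
These quantities appear only in the analysis.

### E.1 Integration by Parts

**Lemma E.1.** *With probability at least $1-1/(2d)$, all of the following hold.*

1. *For all $\alpha\in\mathbb R^d$, $\operatorname{Avg}_r\big(\sum_j\alpha_j(\chi(z_{r,j})-1)\big)^2\le K^2\|\alpha\|^2$.*
2. *For all $u\in\mathbb R^d$, $\operatorname{Avg}_r\big(\sum_j\langle x_j,u\rangle\pi_{r,j}\big)^2\le K^2\|u\|^2$.*
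3. *If the run is $R$-bounded, then $\|\Psi_j\|_1\le1/(2d)$ for all $j$.*

*Proof.* By the Gaussian Poincaré inequality and (6), the first quadratic form has expectation at most $2\kappa^2\|\alpha\|^2$.

For the second, let $V(w)=\sum_j\langle x_j,u\rangle\chi(\langle x_j,w\rangle)x_j^*$. Then $\sum_j\langle x_j,u\rangle\pi_{r,j}$ equals $\langle V(w),w\rangle-\operatorname{div}V(w)$ at $w=w_r^{(0)}$. Two Gaussian integrations by parts give
$$\mathbb E\big(\langle V,w\rangle-\operatorname{div}V\big)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).$$
By duality of the bases, the trace equals $\sum_j\langle x_j,u\rangle^2\chi'(\langle x_j,w\rangle)^2$. By (6), the right side is at most $6\kappa^2\|u\|^2$.

Each of the two forms is an average of $m$ independent $d\times d$ matrices whose entries have second moments polynomial in $d$. By Chebyshev's inequality, with probability at least $1-1/(4d)$ both averages are within $1$ of their means in Frobenius norm. Since $K^2=9\kappa^2$, the first two claims follow.

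For the third claim, define a *masked run* with the same $W^{(0)}$, the same $\omega$ and the same rule for the coefficients. For every pair $(r,i)$ with $z_{r,i}\le-1$, it replaces both the activation and the indicator in (1) by zero. Write its final weights as $\tilde w_r=w_r^{(0)}+\Delta_r$.

If the true run is $R$-bounded, Lemma B.1 shows that the masked pairs are never active. The two runs then coincide, and $\|\Delta_r\|\le2Rn\le2d^2$. It therefore suffices to prove the claim with $\tilde w_r$ in place of $w_r$, on the event
$$\mathcal A=\{\max_r\|\Delta_r\|\le2d^2\}.$$

Let $\mathcal F$ be generated by $\omega$ and all the variables $\max\{z_{r,j},-1\}$. By induction on time, the masked activations, coefficients and weight increments are $\mathcal F$-measurable. In particular, so are $\Delta_r$ and $\mathcal A$. The rows $w_r^{(0)}$ remain independent given $\mathcal F$.

Fix $r,j,v$, and condition on $\mathcal F$ and $(z_{r,l})_{l\ne j}$. If $z_{r,j}>-1$, the $r$-th summand of $\Psi_j(v)$ is zero. Otherwise, $z_{r,j}$ has density proportional to $\exp(-\|w_r^{(0)}\|^2/2)$ on $(-\infty,-1]$, where $w_r^{(0)}=\sum_lz_{r,l}x_l^*$. The vector $\Delta_r$ is fixed, so the summand multiplied by this exponential equals
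$$\frac{\partial}{\partial z_{r,j}}\Big[\chi(z_{r,j})\,g(\langle w_r^{(0)}+\Delta_r,v\rangle)\,e^{-\|w_r^{(0)}\|^2/2}\Big].$$
Its integral is zero because $\chi(-1)=0$.

This holds for every $v$. Hence every coefficient of $\Psi_j$ is an average of $m$ variables that are independent and centered given $\mathcal F$. Each of them is at most $C_2(1+\|w_r^{(0)}\|+\|\Delta_r\|)^{k+1}$ in absolute value. Every coefficient $\zeta$ therefore satisfies
$$\mathbb E[\mathbf 1_{\mathcal A}\,\zeta^2]\le d^{C_3}/m.$$
There are at most $d(d+1)^k$ coefficients in all. For $C$ large enough, Chebyshev's inequality and a union bound give the third claim with failure probability at most $1/(4d)$. ∎

### E.2 Structure of the Feasible Solutions

**Lemma E.2.** *Suppose that the conclusions of Lemma E.1 hold and that the run is $R$-bounded. For every $\|a\|\le1$ and every pseudo-expectation satisfying (3) and (4), there is an index $j\le d$ with*
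$$\tilde{\mathbb E}\langle x_j,u\rangle^4\ge\beta\,\tilde{\mathbb E}\langle x_j,u\rangle^2>0.$$

*Proof.* Write $u_j=\langle x_j,u\rangle$, $\alpha_j=u_j\langle x_j^*,v\rangle$, $g_r=g(\langle w_r,v\rangle)$ and $g_r'=g'(\langle w_r,v\rangle)$. By (6), $\sum_j\alpha_j=\langle u,v\rangle$. This gives the polynomial identity
$$\langle u,v\rangle\operatorname{Avg}_rg_r'=\sum_ju_j\Psi_j+\operatorname{Avg}_r\Big[g_r\sum_ju_j\pi_{r,j}\Big]-\operatorname{Avg}_r\Big[g_r'\sum_j\alpha_j(\chi(z_{r,j})-1)\Big].$$
Apply $\tilde{\mathbb E}$. The left side is at least $6K$ by (3). By Lemmas C.2 and E.1 and by (4), the three terms on the right are at most
$$d\cdot2\cdot\frac1{2d}=1,\qquad 2\cdot2K,\qquad 2\Omega K\big(\tilde{\mathbb E}\|\alpha\|^2\big)^{1/2}$$
in absolute value. Since $K\ge1$, it follows that $\tilde{\mathbb E}\|\alpha\|^2\ge1/(4\Omega^2)$.

By (6), $\tilde{\mathbb E}\sum_j\langle x_j^*,v\rangle^4\le\tilde{\mathbb E}\big(\sum_j\langle x_j^*,v\rangle^2\big)^2\le4$. Cauchy–Schwarz now gives
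$$\sum_j\tilde{\mathbb E}u_j^4\ge\tfrac14\big(\tilde{\mathbb E}\|\alpha\|^2\big)^2\ge\frac1{64\,\Omega^4}=8\beta.$$
On the other hand, $\sum_j\tilde{\mathbb E}u_j^2\le2\tilde{\mathbb E}\|u\|^2\le8$. Indices with $\tilde{\mathbb E}u_j^2=0$ contribute nothing to the first sum, because $\tilde{\mathbb E}u_j^4\le4\tilde{\mathbb E}u_j^2$. One of the other indices therefore satisfies the claim. ∎

## Appendix F. Reconstruction Analysis

**Lemma F.1.** *Every output $Q$ of Round is positive semidefinite and has trace at most $4$. If $j$ satisfies the conclusion of Lemma E.2, then $x_j^\top Qx_j\ge\sqrt{2\gamma}$ with probability at least $d^{-C_1}$.*

*Proof.* The first statement follows from positivity and Lemma C.2. For the second, put $u_j=\langle x_j,u\rangle$, $\tau=\tilde{\mathbb E}u_j^2$, $\Lambda=16/\beta$ and $\Sigma=\tilde{\mathbb E}uu^\top$. With probability $1/d$, the matrix $P$ is the spectral projector of $\Sigma$ onto the eigenvalues at most $\Lambda\tau$. This projector is nonzero because $x_j^\top\Sigma x_j=\tau$. Condition on this choice and define the linear map
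$$M(A)=\tilde{\mathbb E}[(u^\top Au)\,Puu^\top P].$$
Decompose $\Gamma=\xi\,x_jx_j^\top+\Gamma'$, where $\xi\sim N(0,1)$ is independent of $\Gamma'$.

*The signal.* Let $x'=(I-P)x_j$. Since $\tau\ge\Lambda\tau\|x'\|^2$, we have $\|x'\|^2\le1/\Lambda$. The polynomial $\langle Px_j,u\rangle^2-\frac12u_j^2+\langle x',u\rangle^2$ is a square. Hence
$$x_j^\top M(x_jx_j^\top)x_j\ge\tfrac12\tilde{\mathbb E}u_j^4-\tilde{\mathbb E}[u_j^2\langle x',u\rangle^2]\ge\frac{\beta\tau}2-\frac{4\tau}\Lambda=\frac{\beta\tau}4.\tag{8}$$

*The noise.* Let $(E_l)$ be an orthonormal basis of $\mathbb R^{d\times d}$ that contains $x_jx_j^\top$. For a unit vector $e$, define the $d^2\times d$ matrix
$$H=\tilde{\mathbb E}\big[\langle e,Pu\rangle\,(u\otimes u)(Pu)^\top\big].$$
Then $e^\top\sum_lM(E_l)^2e=\|H\|_F^2$. By Lemma C.2 and Lagrange's identity,
$$\begin{aligned}\|H\|_F^4&=\big(\tilde{\mathbb E}[\langle e,Pu\rangle\langle u\otimes u,HPu\rangle]\big)^2\\&\le\Lambda\tau\;\tilde{\mathbb E}\big[\|u\|^4\|HPu\|^2\big]\\&\le16\Lambda\tau\operatorname{tr}(HP\Sigma PH^\top)\le16\Lambda^2\tau^2\|H\|_F^2.\end{aligned}$$
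Thus $\|\sum_lM(E_l)^2\|\le16\Lambda^2\tau^2$, and omitting the term for $x_jx_j^\top$ can only decrease this norm. By Lemma C.3 and Markov's inequality, with probability at least $1/2$,
$$\|M(\Gamma')\|\le8\Lambda\tau\sqrt{2\log(2d)}.$$

*The eigenvector.* Independently, $\xi\ge128\Lambda\beta^{-1}\sqrt{2\log(2d)}$ with probability at least an inverse power of $d$. On these two events, $\|M(\Gamma')\|/\xi\le\beta\tau/16$. By (8), the top eigenvalue of $M(\Gamma)$ is positive, so $b$ lies in the range of $P$. Moreover,
$$\tilde{\mathbb E}[u_j^2\langle b,u\rangle^2]=b^\top M(x_jx_j^\top)b\ge\beta\tau/8.$$
It follows that $0<\tilde{\mathbb E}\langle b,u\rangle^2\le\Lambda\tau$. Therefore
$$x_j^\top Qx_j\ge\frac{\beta}{8\Lambda}=\frac{\beta^2}{128}=\sqrt{2\gamma}.\qquad∎$$

Call an iteration of the loop in Expand *successful* if one of the matrices it adds satisfies $x_j^\top Qx_j\ge\sqrt{2\gamma}$ for some $j$.

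**Lemma F.2.** *A call of Expand has at most $16d/\gamma$ successful iterations.*

*Proof.* Choose one pair $(Q,j)$ from each successful iteration. If $Q'$ is produced in a later iteration than $Q$, then (5) and the definition of $Q'$ give $\operatorname{tr}(QQ')\le\gamma$. Suppose that $s$ of the chosen matrices $Q_1,\dots,Q_s$ share the index $j$. Since $\|Q_l\|_F\le4$,
$$2\gamma s^2\le\Big(x_j^\top\sum_lQ_l\,x_j\Big)^2\le\Big\|\sum_lQ_l\Big\|_F^2\le16s+\gamma s^2.$$
Hence $s\le16/\gamma$. Summing over the $d$ indices proves the lemma. ∎

*Proof of Theorem 4.2.* Each call of Expand returns $O(d^2J/\gamma)$ points, and the recursion has constant depth. Each program has $d^{O(k)}$ variables and polynomially many constraints, and its coefficients can be computed with $m\cdot\mathrm{poly}(d)$ operations. This proves the size and time bounds.

Assume that the conclusions of Lemma E.1 hold and that the run is $R$-bounded. By Lemmas E.2 and F.1, an iteration with a feasible program is unsuccessful with probability at most $(1-d^{-C_1})^J\le e^{-d}$. The total number of iterations is polynomial in $d$. With probability at least $1-1/(2d)$, all iterations with a feasible program are therefore successful. By Lemma F.2, every call of Expand then ends with an infeasible program.

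Let $x_i$ be imprinted and $B$-subgaussian. Consider a call Expand$(a)$ with $\|x_i-a\|>\varepsilon$. Since $\|a\|\le1$,
$$\langle x_i-a,x_i\rangle\ge\tfrac12\|x_i-a\|^2\ge\varepsilon^2/2.$$
By Lemmas B.1 and C.1, evaluation at $v=x_i$ is a pseudo-expectation that satisfies (4). It also satisfies (3), because $\Omega p\varepsilon^2/4=6K$. The final program is infeasible, so this evaluation violates (5). That is, some $Q\in\mathcal Q$ has
$$(x_i-a)^\top Q(x_i-a)>\gamma.$$
As $\operatorname{tr}Q\le4$, some vector $b$ in the eigenbasis of $Q$ has $|\langle b,x_i-a\rangle|>\sqrt\gamma/2$. Projection onto the unit ball does not increase the distance to $x_i$. Hence one of the returned points $a'$ satisfies
$$\|x_i-a'\|^2\le\|x_i-a\|^2-\gamma/4.$$
The initial squared distance is one, so a point within $\varepsilon$ of $x_i$ appears by depth $\lceil4/\gamma\rceil$. ∎

## Appendix G. Proof of Proposition 4.4

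If $\zeta$ is uniform on the unit sphere of a $D$-dimensional subspace and $\hat x$ is a fixed unit vector, then $\mathbb P(|\langle\hat x,\zeta\rangle|>t)\le2e^{-Dt^2/2}$. In the first statement, the list is independent of $x_i$, so a union bound proves the claim.

For the second statement, write $W=W^{(T)}$ and let $P_W$ project onto its row space. Rotating all inputs and all initial neurons together leaves the activations unchanged. The joint law of $(W,x_i)$ is therefore rotation invariant. Given $W$, the direction of $(I-P_W)x_i$ is uniform in a subspace of dimension at least $3d/4$. The same union bound shows that this component contributes $O(\sqrt{\log(Ld)/d})$ to every inner product, with probability at least $1-1/(2d)$.

It remains to bound $\|P_Wx_i\|$. Let $\Pi$ project onto the orthogonal complement of the inputs. By (1), $W\Pi=W^{(0)}\Pi$, which is a standard Gaussian $m\times(d-n)$ matrix in a suitable basis. Its smallest singular value is at least $\sqrt{d-n}-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$. Taking $t=0.1\sqrt d$ gives
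$$WW^\top\succeq W\Pi W^\top\succeq\frac d{16}I.$$
If $x_i$ is $B$-subgaussian, then $\|Wx_i\|^2\le mB^2$. Consequently,
$$\|P_Wx_i\|^2=(Wx_i)^\top(WW^\top)^{-1}(Wx_i)\le\frac{16\,mB^2}d.$$
Adding the two contributions proves the claim. ∎
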